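\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title[Time dependent fluctuations of circulant type determinants]{An integral test for the process convergence of log-determinants of reverse circulant and symmetric circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $RC_n(t)$ and $SC_n(t)$ be the $n\times n$ reverse circulant and symmetric circulant matrices whose inputs are independent copies of a centred L\'evy process with all moments finite. For $SC_n(t)$ we take $n$ prime. We study the logarithm of the absolute determinant, with the one or two trivial eigenvalues removed, on a compact time interval in $(0,\infty)$. After centring and scaling, its finite dimensional distributions always converge to those of a continuous Gaussian process. We prove that the process converges if and only if the input passes an explicit integral test. Brownian motion fails the test and compound Poisson processes pass it. Pure jump inputs with $\alpha$-stable small jumps pass it for all $\alpha<2$ in the case of $RC_n(t)$, and exactly for $\alpha<1$ in the case of $SC_n(t)$. Omitting the two, respectively four, remaining eigenvalues nearest to zero restores convergence for every input.
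\end{abstract}

\maketitle

\section{Introduction and main results}

Let $M_n(t)$ be a random matrix which evolves in time, with eigenvalues $\lambda_1(t),\dots,\lambda_n(t)$. Each test function $\phi$ gives a stochastic process $\sum_k\phi(\lambda_k(t))$. A limit theorem for this process has two parts: convergence of the finite dimensional distributions, and tightness.

For patterned matrices and polynomial $\phi$, the two parts have gone together. Fluctuations at a fixed time were studied in \cite{AS}. For Brownian entries, see \cite{LS} for band Toeplitz matrices and \cite{MS} for circulant matrices. Bose, Maurya and Saha \cite{BMS} proved process convergence for reverse circulant and symmetric circulant matrices with Brownian entries. They also remarked that their finite dimensional results extend to entries with independent increments. Recently, Kumar, Maurya and Saha \cite{KMS} treated monomial test functions for a large class of patterns with Brownian or Ornstein--Uhlenbeck entries. Limiting spectral distributions for random walk entries were found in \cite{BV}.

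In this article we ask whether the two parts still go together for $\phi(x)=\log|x|$, that is, for the determinant. We show that they do not, even for the Brownian matrices of \cite{BMS}, and we find exactly the L\'evy inputs for which they do.

Let $X_0,X_1,\dots$ be independent copies of a real L\'evy process $X$. Throughout we assume that
\[
\E X(1)=0,\qquad \E X(1)^2=1,\qquad \E|X(1)|^q<\infty\ \text{ for all } q\ge 1.
\]

\vskip5pt
\noindent\textbf{Reverse circulant matrix:} $RC_n(t)$ has $(i,j)$-th entry $n^{-1/2}X_{(i+j-2)\bmod n}(t)$. For this matrix we put $d=2$, and $n$ runs through all positive integers.

\vskip5pt
\noindent\textbf{Symmetric circulant matrix:} $SC_n(t)$ has $(i,j)$-th entry $n^{-1/2}X_{\min(|i-j|,\,n-|i-j|)}(t)$. For this matrix we put $d=1$, and $n$ runs through the odd primes.

\vskip5pt
Let $M_n(t)$ be either matrix. The vector $(1,\dots,1)$, and for even $n$ the vector $(1,-1,\dots,1,-1)$, are eigenvectors. We call their eigenvalues \emph{trivial}, and write $\det' M_n(t)$ for the product of the other eigenvalues. With $\gamma$ denoting Euler's constant, define
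\[
L_n(t)=\frac{\log|\det' M_n(t)|-c_n(t)}{\sqrt n},\qquad c_n(t)=\frac n2\bigl(\log t-\gamma-(2-d)\log 2\bigr).
\]

Let $\sigma^2$ be the Gaussian coefficient of $X$ and $\nu$ its L\'evy measure. Then $\mu(\mathrm dx)=\sigma^2\delta_0(\mathrm dx)+x^2\nu(\mathrm dx)$ is a probability measure, and $\kappa=\int x^2\mu(\mathrm dx)$ is the fourth cumulant of $X(1)$. Put
\[
h(u)=\sigma^2u^2+\int\min(1,u^2x^2)\,\nu(\mathrm dx)=\int\min(u^2,x^{-2})\,\mu(\mathrm dx),\qquad u\ge0 .
\]

The first theorem identifies the only possible limit. It depends on $X$ only through $\kappa$.

\begin{theorem}\label{thm:fdd}
The finite dimensional distributions of $\{L_n(t);t>0\}$ converge to those of a centred continuous Gaussian process $\{N(t);t>0\}$. For $s\le t$,
\begin{equation}\label{eq:cov}
\Cov(N(s),N(t))=
\begin{cases}
\displaystyle \frac12\sum_{m\ge1}\frac{(s/t)^m}{m^2}+\frac{\kappa}{4t}&\text{for } RC_n,\\[10pt]
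\displaystyle \arcsin^2\sqrt{s/t}+\frac{\kappa}{2t}&\text{for } SC_n.
\end{cases}
\end{equation}
\end{theorem}

Fix $0<a<b$. For processes $Y_n$ we write $Y_n\stackrel{\mathcal D}{\to}N$ on $[a,b]$ if the finite dimensional distributions converge and, for every $\varepsilon>0$,
\begin{equation}\label{eq:tight}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\P\Bigl(\sup_{s,t\in[a,b],\,|t-s|\le\delta}|Y_n(t)-Y_n(s)|>\varepsilon\Bigr)=0 .
\end{equation}
The supremum is taken to be infinite if $Y_n$ takes the value $-\infty$. Since $N$ is continuous, this is the usual weak convergence in the Skorokhod space $D[a,b]$.

The next theorem shows that only a few eigenvalues can obstruct convergence. Define $L_n^*(t)$ in the same way as $L_n(t)$, but leave out of $\det'M_n(t)$ the $2(3-d)$ factors of smallest modulus. Thus two factors are left out for $RC_n$ and four for $SC_n$.

\begin{theorem}\label{thm:trim}
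For every $X$ as above, $L_n^*\stackrel{\mathcal D}{\to}N$ on $[a,b]$.
\end{theorem}

Our main result decides when these factors can be put back.

\begin{theorem}\label{thm:test}
We have $L_n\stackrel{\mathcal D}{\to}N$ on $[a,b]$ if and only if
\begin{equation}\label{eq:test}
\lim_{U\to\infty}\ \frac{1}{(\log U)^{4-d}}\int_1^U\frac{u^{d-1}}{h(u)}\dd u=\infty .
\end{equation}
For $RC_n$, condition \eqref{eq:test} is equivalent to
\begin{equation}\label{eq:testRC}
\lim_{r\downarrow0}\ \Bigl(\sigma^2+\int_{|x|\le r}x^2\,\nu(\mathrm dx)\Bigr)\log\frac1r=0 .
\end{equation}
\end{theorem}

The test fails for both matrices whenever $\sigma>0$. It holds for both when $\sigma=0$ and $\nu$ is finite. For an intermediate family, let $\sigma=0$ and let $\nu$ have, near the origin, a density comparable to
\[
|x|^{-1-\alpha}\bigl(\log(1/|x|)\bigr)^{-\beta},\qquad 0<\alpha\le2\quad(\beta>1\text{ if }\alpha=2).
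\]
As $u\to\infty$, $h(u)$ is comparable to $u^\alpha(\log u)^{-\beta}$ if $\alpha<2$, and to $u^2(\log u)^{1-\beta}$ if $\alpha=2$. Hence \emph{the process converges exactly when $\alpha<d$, or $\alpha=d$ and $\beta>2$}. In particular, the two patterns have different thresholds.

For the Brownian reverse circulant matrix, the lowest point of the log-determinant lies at a distance of order $n$ below the centring, although the fluctuations at each fixed time have order $\sqrt n$.

\begin{corollary}\label{cor:BM}
If $X$ is standard Brownian motion, then for every $x>0$,
\[
\lim_{n\to\infty}\P\Bigl(\inf_{a\le t\le b}\bigl\{\log|{\det}' RC_n(t)|-c_n(t)\bigr\}\ge -nx\Bigr)=(a/b)^{1/(2x)} .
\]
\end{corollary}

\begin{remark}
The trivial eigenvalues have to be removed, and $n$ has to be restricted for $SC_n$. If $X$ is the continuous time simple random walk, then $\sqrt n$ times a trivial eigenvalue is a centred walk on $\mathbb Z$. It visits zero during $[a,b]$ with probability bounded away from zero. When $3\mid n$, the same is true for the eigenvalue of $SC_n$ with frequency $n/3$.
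\end{remark}

At a single time, Theorem \ref{thm:fdd} for $RC_n$ is a central limit theorem for the sum of the log-periodogram ordinates. Such theorems go back to \cite{DJ} for Gaussian data, and to \cite{CH,FS} for data whose distribution satisfies a smoothness condition. The smallest singular value of a circulant matrix at a single time is studied in \cite{BM,Man}. To our knowledge, neither quantity has been studied uniformly in time for these matrices.

The mechanism behind Theorem \ref{thm:test} is that one eigenvalue of size $e^{-\varepsilon\sqrt n}$ moves $L_n$ by an amount of order one. The nontrivial eigenvalues come from about $n/2$ dependent L\'evy processes in $\R^d$, and we must decide whether one of them ever comes this close to the origin. We use the classical occupation time method for this; see \cite[Chapter II]{Ber}. It requires estimates for characteristic functions at exponentially large arguments, for an arbitrary L\'evy measure. We obtain these from the differencing argument of Konyagin and Schlag \cite{KS} (see also \cite{CN}) and from a level set argument in the spirit of Hal\'asz \cite{Hal}.

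Sections \ref{sec:fdd}, \ref{sec:trim} and \ref{sec:test} contain the proofs of Theorems \ref{thm:fdd}, \ref{thm:trim} and \ref{thm:test}, in this order. Corollary \ref{cor:BM} is proved at the end of Section \ref{sec:test}.

\section{Proof of Theorem \ref{thm:fdd}}\label{sec:fdd}

From now on $n$ is large, and the positive constants $c,C$ depend only on $a,b$ and the law of $X$. We fix the even integer $p=12000$. We write $\|\cdot\|_p$ for the norm of $L^p(\P)$, and $O_{L^p}(\delta)$ for a random variable of norm at most $C\delta$. Integrands against $\mu$ are defined at $x=0$ by continuity. Standard Brownian motion in $\R^d$ is denoted by $B$, and its semigroup by $P_t$.

We begin with the eigenvalues. Let $\theta_{jk}=2\pi jk/n$. For $1\le k<n/2$ put
\[
Z_k(t)=\frac1{\sqrt n}\sum_{j\in J}X_j(t)\,v_{jk}\in\R^d,
\]
where
\begin{align*}
J&=\{0,\dots,n-1\}, & v_{jk}&=\sqrt2\,(\cos\theta_{jk},\sin\theta_{jk}) &&\text{for }RC_n,\\
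J&=\{0,\dots,\tfrac{n-1}2\}, & v_{0k}&=1,\quad v_{jk}=2\cos\theta_{jk}\ \ (j\ge1)&&\text{for }SC_n.
\end{align*}
The nontrivial eigenvalues of $RC_n(t)$ are $\pm|Z_k(t)|/\sqrt2$. Those of $SC_n(t)$ are the $Z_k(t)$, each counted twice; see \cite[Chapter 1]{BS}. With $\ell(z)=\log|z|^2$, we therefore have
\[
\log|{\det}'M_n(t)|=\sum_{1\le k<n/2}\bigl(\ell(Z_k(t))-\log d\bigr),\qquad c_n(t)=\frac n2\bigl(P_t\ell(0)-\log d\bigr).
\]
Orthogonality of characters gives, for all $y_k\in\R^d$,
\begin{equation}\label{eq:orth}
\sum_{j\in J}v_{jk}=0,\qquad
\frac1n\sum_{j\in J}\Bigl(\sum_ky_k\cdot v_{jk}\Bigr)^2=\sum_k|y_k|^2-\frac{\mathbf 1_{\{d=1\}}}n\Bigl|\sum_ky_k\Bigr|^2 .
\end{equation}

Let $D=2^{27p}+1$, and let $K$ be the set of $k\in[1,n/2)$ whose order in $\mathbb Z_n$ is at least $D$. At most $D^2$ frequencies are missing from $K$, and none is missing when $n$ is a large prime.

In Lemmas \ref{lem:theta}, \ref{lem:psi}, \ref{lem:cap} and \ref{lem:hit}, $k_1,\dots,k_m$ are distinct elements of $K$, with $m\le p$. We put $V_j=(v_{jk_1},\dots,v_{jk_m})$ and $Z=(Z_{k_1},\dots,Z_{k_m})$. Then $Z$ is a L\'evy process in $\R^{md}$, and $\E e^{\ii\xi\cdot Z(t)}=e^{-t\Psi(\xi)}$ with
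\[
\Psi(\sqrt n\,y)=\int\sum_{j\in J}\bigl(1-e^{\ii x\,y\cdot V_j}+\ii x\,y\cdot V_j\bigr)\frac{\mu(\mathrm dx)}{x^2}.
\]
In particular,
\begin{equation}\label{eq:repsi}
\Re\Psi(\sqrt n\,y)=n\int\frac{\Theta(xy)}{x^2}\,\mu(\mathrm dx),\qquad
\Theta(y):=\frac1{2n}\sum_{j\in J}\bigl|1-e^{\ii y\cdot V_j}\bigr|^2 .
\end{equation}
The following bound holds at all scales.

\begin{lemma}\label{lem:theta}
For all $y\in\R^{md}$, $\Theta(y)\ge c\min(|y|^2,|y|^{-1/12})$.
\end{lemma}

\begin{proof}
Consider the functions $F(j)=\sum_{i=1}^m\Re(z_ie^{\ii\theta_{jk_i}})$ on $\mathbb Z_n$, where $z_i\in\mathbb C$. Put
\[
\|F\|^2=\frac1n\sum_{j\in\mathbb Z_n}F(j)^2=\frac12\sum_i|z_i|^2,\qquad [F]^2=\frac1n\sum_{j\in\mathbb Z_n}|1-e^{\ii F(j)}|^2 ,
\]
and $\tau=(2m)^{-1/2}$. Since $\max|F|\le\|F\|/\tau$, we have
\begin{equation}\label{eq:smallF}
[F]\ge\|F\|/2\qquad\text{whenever }\|F\|\le2\tau .
\end{equation}
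The operator $\delta_qF(j)=F(j+q)-F(j)$ multiplies $z_i$ by $e^{\ii\theta_{qk_i}}-1$, and $[\delta_qF]\le2[F]$.

Divide the unit circle into $2^{27}$ equal arcs. By the pigeonhole principle, there is $q$ with $0<q<D$ and $|e^{\ii\theta_{qk_i}}-1|\le2^{-24}$ for all $i$. As $k_i\in K$, none of the numbers $e^{\ii\theta_{qk_i}}$ equals $1$. Hence, for every $F$,
\begin{equation}\label{eq:diff}
\|\delta_qF\|\le2^{-24}\|F\|,\qquad\frac1n\sum_{s=1}^n\|\delta_{sq}F\|^2=2\|F\|^2 .
\end{equation}

Suppose $\|F\|>\tau$. Let $l\ge0$ be the largest integer with $\|\delta_q^lF\|>\tau$, and put $F_1=\delta_q^lF$. Then $2^{24l}<\|F\|/\tau$. The sequence $\|\delta_{sq}F_1\|$, $s=0,1,\dots$, starts at zero. Its steps are at most $\|\delta_qF_1\|\le\tau$, and by \eqref{eq:diff} it eventually exceeds $\tau$. So one of its terms lies in $(\tau,2\tau]$. For this term, \eqref{eq:smallF} gives
\[
\tau/2\le[\delta_{sq}F_1]\le2^{l+1}[F].
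\]
Thus $[F]\ge c\min(\|F\|,\|F\|^{-1/24})$ for every $F$.

For $RC_n$, take $F(j)=y\cdot V_j$. Then $\|F\|=|y|$ and $[F]^2=2\Theta(y)$. For $SC_n$, take $F(j)=2\sum_iy_i\cos\theta_{jk_i}$. This function is even, equals $y\cdot V_j$ for $j\in J\setminus\{0\}$, and equals $2y\cdot V_0$ at $j=0$. So $\|F\|=\sqrt2|y|$ and $[F]^2\le8\Theta(y)$. The lemma follows.
\end{proof}

Define
\[
H(\rho)=n\,h(\rho/\sqrt n),\qquad G_m(R)=\int_{\xi\in\R^{md},\,|\xi|\le R}\frac{\mathrm d\xi}{1+H(|\xi|)},\qquad G=G_1 .
\]
The function $H$ is nondecreasing, while $H(\rho)/\rho^2$ is nonincreasing and at most $1$. We call $R\ge1$ \emph{admissible} if $R\le n^6$ or $G(R)\le n^2$.

We also fix a smooth even function $\zeta$ on $\R^{md}$, supported in the unit ball, with $0\le\zeta\le\zeta(0)=1$, $\hat\zeta\ge0$, and $\hat\zeta\ge c$ on the ball of radius $2$. A normalized self-convolution of a nonnegative radial bump supported in the ball of radius $1/2$ has these properties. Put
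\[
\chi_R(z)=R^{md}\hat\zeta(Rz)=\int\zeta(\xi/R)e^{\ii\xi\cdot z}\dd\xi\ \ge0 .
\]

\begin{lemma}\label{lem:psi}
We have $|\Psi(\xi)|\le2H(|\xi|)$ for all $\xi$. If $R$ is admissible, then
\begin{gather}
\Re\Psi(\xi)\ge c\min(|\xi|^2,|\xi|^{1/12})\qquad\text{for }|\xi|\le2R,\label{eq:decay}\\
\P(|Z(t)|\le2/R)\le CR^{-md}\qquad\text{for }t\ge a.\label{eq:ball}
\end{gather}
\end{lemma}

\begin{proof}
Write $\xi=\sqrt n\,y$ and $u=|y|$. By \eqref{eq:orth}, the sum over $j$ in the formula for $\Psi$ has modulus at most $\min(2n,\,nx^2u^2/2)$. This proves the first claim.

Choose $x_0$ with $\mu([-x_0,x_0])\ge1/2$. Since $\min(u^2,x^{-2})$ is nonincreasing in $|x|$, this interval carries at least half of the integral defining $h(u)$. By \eqref{eq:repsi} and Lemma \ref{lem:theta},
\[
\Re\Psi(\xi)\ge c(1+u)^{-1/12}H(|\xi|).
\]
If $|\xi|\le\sqrt n$, then $H(|\xi|)\ge h(1)|\xi|^2$ and \eqref{eq:decay} follows. For larger $|\xi|$ it is enough to show that $H(|\xi|)\ge c|\xi|^{1/6}$. When $|\xi|\le2n^6$, this holds because $H(|\xi|)\ge nh(1)$. When $2n^6<|\xi|\le2R$, admissibility gives
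\[
\frac{c|\xi|^d}{1+H(|\xi|)}\le G(|\xi|/2)\le n^2,
\]
so that $1+H(|\xi|)\ge c|\xi|^{2/3}$. This proves \eqref{eq:decay}. Finally,
\[
cR^{md}\,\P(|Z(t)|\le2/R)\le\E\chi_R(Z(t))\le\int_{|\xi|\le R}e^{-a\Re\Psi(\xi)}\dd\xi\le C. \qedhere
\]
\end{proof}

For $m=1$ and any $1\le k<n/2$, Taylor's formula and \eqref{eq:orth} give
\begin{equation}\label{eq:local}
\Psi(\xi)=\tfrac12|\xi|^2+O\bigl(|\xi|^2/n+|\xi|^3/\sqrt n\bigr).
\end{equation}
Let $\Omega_n$ be the event that, for all $t\in[a,b]$,
\[
|Z_k(t)|\le n\ \text{ for all }k,\qquad |Z_k(t)|\ge n^{-4}\ \text{ for all }k\notin K .
\]
Then $\P(\Omega_n)\to1$. Indeed, the first condition follows from Doob's inequality. The second concerns only $RC_n$ and boundedly many $k$. By \eqref{eq:local}, each of these L\'evy processes converges weakly to planar Brownian motion, which stays away from the origin during $[a,b]$.

Next we smooth the logarithm. Let $\varphi$ be a radial Schwartz function on $\R^d$ such that $\hat\varphi=1$ on $\{|\xi|\le1/2\}$ and $\hat\varphi=0$ on $\{|\xi|\ge1\}$. Let $\ell_r$ be the convolution of $\ell$ with $r^{-d}\varphi(\cdot/r)$. Then
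\[
\ell(z)-\ell_r(z)=\mathcal E(z/r),\qquad \mathcal E:=\ell-\ell*\varphi,\qquad \hat{\mathcal E}(\xi)=\mathrm{const}\cdot(1-\hat\varphi(\xi))|\xi|^{-d}.
\]
It follows that $\mathcal E$ and its derivatives decay faster than any power on $\{|z|\ge1\}$, and that $\mathcal E\in L^q(\R^d)$ for $1\le q<\infty$. Also, the derivatives of $\ell_r$ of order $i\ge1$ are $O(r^{-i})$. We use two scales:
\[
\ell^\flat=\ell_{n^{-5}},\qquad f=\ell_{r_0},\qquad r_0=n^{-1/100}.
\]
Define
\[
S_n(t)=\frac1{\sqrt n}\sum_{k\in K}\bigl(\ell^\flat(Z_k(t))-P_t\ell(0)\bigr).
\]
We have $|\ell-\ell^\flat|\le C/n$ on $\{|z|\ge n^{-4}\}$ and $|\ell^\flat|\le C\log n$ on $\{|z|\le n\}$. Consequently the following holds on $\Omega_n$, for $t\in[a,b]$. If $K'$ contains all but at most two of the frequencies, and $|Z_k(t)|\ge n^{-4}$ for all $k\in K'$, then
\begin{equation}\label{eq:replace}
\Bigl|\frac1{\sqrt n}\Bigl\{\sum_{k\in K'}\bigl(\ell(Z_k(t))-\log d\bigr)-c_n(t)\Bigr\}-S_n(t)\Bigr|\le\frac{C\log n}{\sqrt n}.
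\end{equation}

The next lemma allows us to replace $\ell^\flat$ by the much smoother function $f$.

\begin{lemma}\label{lem:high}
Let $g=\ell^\flat-f$. For $t\in[a,b]$, $\bigl\|n^{-1/2}\sum_{k\in K}g(Z_k(t))\bigr\|_p\le Cn^{-1/200}$.
\end{lemma}

\begin{proof}
The function $\hat g$ is smooth and supported in $\{1/(2r_0)\le|\xi|\le n^5\}$. Moreover, $\int|g|^q\le Cr_0$ for $1\le q\le p$. Expand the $p$-th power of the sum. Each term has the form
\[
\E\prod_{i=1}^mg^{q_i}(Z_{k_i}(t))=(2\pi)^{-md}\int\prod_{i=1}^m\widehat{g^{q_i}}(\xi_i)\,e^{-t\Psi(\xi)}\dd\xi,
\]
where the $k_i$ are distinct and $\sum q_i=p$. The integrand vanishes unless $|\xi|\le pn^5\le n^6$, so \eqref{eq:decay} applies.

If some $q_i$ equals $1$, the integrand also vanishes for $|\xi|<1/(2r_0)$. Then the term is smaller than any negative power of $n$. Otherwise $m\le p/2$ and the term is $O(r_0^m)$. There are $O(n^m)$ terms with a given $m$, so the total is $O((nr_0)^{p/2})$.
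\end{proof}

We treat $f$ by martingale methods. Let $\tilde\Pi_j$ be the compensated jump measure of $X_j$, and put
\[
Q_j(t)=\int_0^t\!\!\int x^2\,\tilde\Pi_j(\mathrm ds,\mathrm dx),\qquad Q(t)=\frac1{\sqrt n}\sum_{j\in J}Q_j(t).
\]
Then $\langle X_j\rangle_t=t$, $\langle Q_j\rangle_t=\kappa t$ and $\langle X_j,Q_j\rangle_t=t\int x\,\mu(\mathrm dx)$. We need two standard facts. The first combines the Burkholder and Kunita inequalities \cite[Section 4.4]{App}, and the second is the martingale central limit theorem \cite[Chapter VIII]{JS}.

\begin{result}\label{res:mart}
Let $M$ and $M_n$ be square integrable martingales starting at zero, given by stochastic integrals against the Brownian parts and compensated jump measures of the $X_j$.
\begin{enumerate}
\item[(i)] $\E|M(b)|^p\le C_p\bigl(\E\langle M\rangle_b^{p/2}+\E\sum_{s\le b}|M(s)-M(s-)|^p\bigr)$.
\item[(ii)] If $\langle M_n\rangle_b$ tends in probability to a constant $v$ and $\E\sum_{s\le b}|M_n(s)-M_n(s-)|^4\to0$, then $M_n(b)$ converges in distribution to the centred normal law with variance $v$.
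\end{enumerate}
\end{result}

We will use two consequences of (i), for predictable integrands on $[0,b]$.
\begin{enumerate}
\item[(A)] If $(\sum_j\alpha_j(s)^2)^{1/2}=O_{L^p}(\delta)$ uniformly in $s$, then $\sum_j\int\alpha_j\dd X_j$ and $\sum_j\int\alpha_j\dd Q_j$ are $O_{L^p}(\delta)$.
\item[(B)] If $|r_j(s,x)|\le\delta(x^2+|x|^3)$, then $\sum_j\iint r_j\dd\tilde\Pi_j=O_{L^p}(\delta\sqrt n)$.
\end{enumerate}

\begin{lemma}\label{lem:crude}
Let $\phi_k$, $k\in K$, be smooth functions on $\R^d$ whose derivatives of orders $1,\dots,4$ are bounded by $\Lambda$. Then, for $0\le t\le b$,
\[
\sum_{k\in K}\bigl(\phi_k(Z_k(t))-P_t\phi_k(0)\bigr)=O_{L^p}(\Lambda\sqrt n).
\]
\end{lemma}

\begin{proof}
Put $\phi_{k,s}=P_{t-s}\phi_k$, and let $\mathcal G_k$ be the generator of $Z_k$. For $k\in K$ we have $3k\not\equiv0\pmod n$, and hence $\sum_jv_{jk}^{\otimes3}=O(1)$. Taylor's formula with fourth order remainder and \eqref{eq:orth} give
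\[
|\mathcal G_k\phi_{k,s}-\tfrac12\Delta\phi_{k,s}|\le C\Lambda/n.
\]
By It\^o's formula, the sum in the lemma therefore equals
\begin{equation}\label{eq:ito}
O(\Lambda)+\sum_j\int_0^t\alpha_j(s)\dd X_j(s)+\sum_j\int_0^t\!\!\int r_j(s,x)\,\tilde\Pi_j(\mathrm ds,\mathrm dx),
\end{equation}
where
\begin{align*}
\alpha_j(s)&=n^{-1/2}\sum_{k\in K}\nabla\phi_{k,s}(Z_k(s-))\cdot v_{jk},\\
r_j(s,x)&=\sum_{k\in K}\bigl\{\phi_{k,s}\bigl(Z_k(s-)+xv_{jk}/\sqrt n\bigr)-\phi_{k,s}(Z_k(s-))\bigr\}-x\alpha_j(s).
\end{align*}
Now $\sum_j\alpha_j^2\le C\Lambda^2n$ by \eqref{eq:orth}, and $|r_j|\le C\Lambda x^2$. Apply (A) and (B).
\end{proof}

Let $\Gamma(s,t)=\frac12\Cov(\ell(B_s),\ell(B_t))$. The variable $Y=|B_t|^2/(2t)$ has the gamma law with shape $d/2$. The Laguerre polynomial of degree $m\ge1$ for this law has squared norm $(d/2)_m/m!$, and its inner product with $\log Y$ is $-1/m$. Here $(\cdot)_m$ is the rising factorial. Mehler's formula gives
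\begin{equation}\label{eq:Gamma}
\Gamma(s,t)=\frac12\sum_{m\ge1}\frac{m!}{m^2\,(d/2)_m}\Bigl(\frac st\Bigr)^m,\qquad s\le t .
\end{equation}
This is the first term of \eqref{eq:cov}; for $d=1$ use the power series of $\arcsin^2$. The coefficients are $O(m^{-3/2})$, so
\begin{equation}\label{eq:holder}
\Gamma(s,s)+\Gamma(t,t)-2\Gamma(s,t)\le C|t-s|^{1/2},\qquad s,t\in[a,b].
\end{equation}

For $t\in[a,b]$ define
\[
A_j^t(s)=\frac{\mathbf 1_{\{s\le t\}}}n\sum_{k\in K}\nabla P_{t-s}f(Z_k(s-))\cdot v_{jk},\qquad W_n(t)=\sum_{j\in J}\int_0^bA_j^t(s)\dd X_j(s).
\]

\begin{lemma}\label{lem:rep}
Uniformly in $t,t'\in[a,b]$, $s\in[0,b]$ and $j\in J$,
\begin{align}
A_j^t(s)&=O_{L^p}(n^{-0.44}),\label{eq:A}\\
\int_0^b\sum_jA_j^t(s)A_j^{t'}(s)\dd s&=\Gamma(t,t')+O_{L^p}(n^{-1/200}),\label{eq:bracket}\\
S_n(t)&=W_n(t)+\frac{Q(t)}{d\cdot t}+O_{L^p}(n^{-1/200}).\label{eq:rep}
\end{align}
\end{lemma}

\begin{proof}
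The derivatives of $f$ of orders $1,\dots,6$ are bounded by $\Lambda=Cn^{0.06}$. Recall also that $|K|=n/2+O(1)$.

\vskip3pt
\noindent\textbf{Step 1.} Apply Lemma \ref{lem:crude} at time $s\le t$ to $\phi_k=v_{jk}\cdot\nabla P_{t-s}f$. Since $f$ is even, $P_s\phi_k(0)=v_{jk}\cdot\nabla P_tf(0)=0$. This proves \eqref{eq:A}.

\vskip3pt
\noindent\textbf{Step 2.} Let $s\le\min(t,t')$ and $\phi=\nabla P_{t-s}f\cdot\nabla P_{t'-s}f$. By \eqref{eq:orth},
\[
\sum_jA_j^t(s)A_j^{t'}(s)=\frac1n\sum_{k\in K}\phi(Z_k(s-))-\mathbf 1_{\{d=1\}}A_0^t(s)A_0^{t'}(s).
\]
We use Lemma \ref{lem:crude} for the first term. For the second we use \eqref{eq:A} and the deterministic bound $|A_0^{t'}|\le C\Lambda$. The right side is then $\frac12P_s\phi(0)+O_{L^p}(\Lambda^2n^{-1/2})$. By the It\^o isometry for $B$, the integral of $P_s\phi(0)$ over $0\le s\le\min(t,t')$ is $\Cov(f(B_t),f(B_{t'}))$. Since $\E|f(B_t)-\ell(B_t)|^2\le Cr_0$, we obtain \eqref{eq:bracket}.

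\vskip3pt
\noindent\textbf{Step 3.} The Fourier transform of $\ell-f$ vanishes for $|\xi|\le1/(2r_0)$. Hence $P_t(\ell-f)(0)$ and its derivative in $t$ are $O(1/n)$ on $[a,b]$. In particular,
\[
\tfrac12P_t\Delta f(0)=\partial_tP_tf(0)=1/t+O(1/n).
\]
By Lemma \ref{lem:high}, it is enough to prove \eqref{eq:rep} with $n^{-1/2}\sum_{k\in K}(f(Z_k(t))-P_tf(0))$ in place of $S_n(t)$.

Use \eqref{eq:ito} with $\phi_k=f$, and divide by $\sqrt n$. The integrals against the $X_j$ give $W_n(t)$. For the remaining integrals, write
\begin{gather*}
r_j(s,x)=x^2\beta_j(s)+O(\Lambda|x|^3n^{-1/2}),\\
\beta_j(s)=\frac1{2n}\sum_{k\in K}v_{jk}^{T}\,\nabla^2P_{t-s}f(Z_k(s-))\,v_{jk}.
\end{gather*}
By (B), the cubic term contributes $O_{L^p}(\Lambda n^{-1/2})$.

Except when $d=1$ and $j=0$, the matrix $v_{jk}v_{jk}^T-\frac2dI$ is a fixed linear combination of $e^{2\ii\theta_{jk}}$ and $e^{-2\ii\theta_{jk}}$, with matrix coefficients. The residues $2k$, $k\in K$, are distinct modulo $n$. Parseval's identity, together with the bound $|\beta_0|\le C\Lambda$, therefore gives
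\[
\beta_j(s)=\frac1{d\cdot n}\sum_{k\in K}\Delta P_{t-s}f(Z_k(s-))+\beta_j'(s),\qquad\sum_j\beta_j'(s)^2\le C\Lambda^2 .
\]
By Lemma \ref{lem:crude}, the first term equals
\[
\frac1{2d}P_t\Delta f(0)+O_{L^p}(\Lambda n^{-1/2})=\frac1{d\cdot t}+O_{L^p}(\Lambda n^{-1/2}).
\]
Now (A) shows that $n^{-1/2}\sum_j\int_0^t\beta_j\dd Q_j=Q(t)/(d\cdot t)+O_{L^p}(\Lambda n^{-1/2})$. This proves \eqref{eq:rep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fdd}]
Fix $t_1,\dots,t_r\in[a,b]$ and real numbers $w_1,\dots,w_r$. Consider the martingale
\[
M_n(u)=\sum_{i=1}^rw_i\Bigl\{\sum_j\int_0^uA_j^{t_i}(s)\dd X_j(s)+\frac{Q(\min(u,t_i))}{d\cdot t_i}\Bigr\}.
\]
By \eqref{eq:rep}, $\sum_iw_iS_n(t_i)-M_n(b)\to0$ in probability.

By \eqref{eq:orth}, $\sum_jA_j^t(s)=0$. So the integrals against the $X_j$ have zero predictable covariation with $Q$. Since $|J|/n\to d/2$, \eqref{eq:bracket} gives
\[
\langle M_n\rangle_b\to\sum_{i,i'}w_iw_{i'}\Bigl\{\Gamma(t_i,t_{i'})+\frac{\kappa}{2d\max(t_i,t_{i'})}\Bigr\}
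\]
in probability. By \eqref{eq:A}, the expected sum of the fourth powers of the jumps of $M_n$ is $O(n^{1-1.76})$. Result \ref{res:mart}(ii) now shows that the finite dimensional distributions of $S_n$ converge to those of a centred Gaussian process $N$ with covariance \eqref{eq:cov}. By \eqref{eq:holder}, $N$ has a continuous version.

For fixed $t$, \eqref{eq:ball} gives $\P(\min_{k\in K}|Z_k(t)|<n^{-4})\le Cn^{-3}$. Hence $L_n(t)-S_n(t)\to0$ in probability, by \eqref{eq:replace}. Since $a$ and $b$ are arbitrary, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:trim}}\label{sec:trim}

We need to estimate the probability that $Z$ ever enters a small ball. The function $\Re\Psi(\xi)$ can be much smaller than $H(|\xi|)$ at some points, for example when $\nu$ has atoms. The next lemma shows that these points do not affect the relevant integrals.

\begin{lemma}\label{lem:cap}
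For every $R>0$,
\[
cG_m(R)\le\int_{|\xi|\le R}\Re\frac1{1+\Psi(\xi)}\dd\xi,\qquad\int_{|\xi|\le R}\frac{\mathrm d\xi}{1+\Re\Psi(\xi)}\le CG_m(R).
\]
\end{lemma}

\begin{proof}
Let $\operatorname{Av}_\rho$ denote the average over the annulus $\{\rho/2<|y|\le\rho\}$ in $\R^{md}$. We first show that
\begin{equation}\label{eq:neg}
\operatorname{Av}_\rho(1/\Theta)\le C/\min(1,\rho^2).
\end{equation}
For $\rho\le2$ this follows from Lemma \ref{lem:theta}. Let $\rho>2$ and $0<\lambda\le1$, and let $E_\lambda$ be the part of the annulus where $\Theta\le\lambda$. Put $T=(c/(4\lambda))^{12}$, with the constant $c$ of Lemma \ref{lem:theta}. If $E_\lambda$ is nonempty, then $\rho\ge T$.

The function $\sqrt\Theta$ is even and subadditive, so $\Theta(y-y')\le4\lambda$ for $y,y'\in E_\lambda$. By Lemma \ref{lem:theta}, either $|y-y'|<1$ or $|y-y'|\ge T$. Cover the annulus by $O((\rho/T)^{md})$ cubes of diameter less than $T$. Each cube meets $E_\lambda$ in a set of diameter at most $1$. Thus $E_\lambda$ has relative measure at most $CT^{-md}\le C\lambda^{12}$ in the annulus. This implies \eqref{eq:neg}.

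Now let $u=\rho/\sqrt n$ and $w(x)=\min(u^2,x^{-2})$. The Cauchy--Schwarz inequality and \eqref{eq:repsi} give
\[
\frac{n\,h(u)^2}{\Re\Psi(\sqrt n\,y)}\le\int\frac{w(x)^2x^2}{\Theta(xy)}\,\mu(\mathrm dx).
\]
Average over $u/2<|y|\le u$. By \eqref{eq:neg}, the average of $x^2/\Theta(xy)$ is at most $C/w(x)$. So the right side has average at most $Ch(u)$. We conclude that
\[
\operatorname{Av}_\rho(1/\Re\Psi)\le C/H(\rho),\qquad\operatorname{Av}_\rho(\Re\Psi)\ge cH(\rho),
\]
the second inequality following from the first by Jensen's inequality. Since $|\Psi|\le2H(\rho)$ on the annulus,
\[
\operatorname{Av}_\rho\frac{1+\Re\Psi}{|1+\Psi|^2}\ge\frac c{1+H(\rho)},\qquad\operatorname{Av}_\rho\frac1{1+\Re\Psi}\le\frac C{1+H(\rho)}.
\]
On the annulus we also have $H(\rho)/4\le H(|\xi|)\le H(\rho)$. Summing over $\rho=2^{-i}R$, $i\ge0$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:hit}
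If $R$ is admissible, then $\P\bigl(\inf_{a\le t\le b}|Z(t)|<1/R\bigr)\le C/G_m(R)$.
\end{lemma}

\begin{proof}
Let $\tau=\inf\{t\ge a:|Z(t)|<1/R\}$. By right continuity, $|Z(\tau)|\le1/R$ when $\tau<\infty$. The strong Markov property and \eqref{eq:ball} give
\begin{align*}
e^{-b}\,\P(\tau\le b)\int_0^\infty e^{-t}\,\P(|Z(t)|\le1/R)\dd t
&\le\int_a^\infty e^{-t}\,\P(|Z(t)|\le2/R)\dd t\\
&\le CR^{-md}.
\end{align*}
The integral on the left is at least
\[
\int_0^\infty e^{-t}\,\E\zeta(RZ(t))\dd t=(2\pi R)^{-md}\int\hat\zeta(\xi/R)\,\Re\frac1{1+\Psi(\xi)}\dd\xi .
\]
The last integrand is nonnegative. By Lemma \ref{lem:cap}, the expression is at least $cR^{-md}G_m(R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trim}]
\textbf{Step 1. Comparison of $L_n^*$ with $S_n$.} Take $m=4-d$ and $R=n^4/2$ in Lemma \ref{lem:hit}. Since $H(\rho)\le\rho^2$, we have $G_m(R)\ge cR^{md-2}$. So the probability that $m$ of the numbers $|Z_k(t)|$, $k\in K$, are less than $n^{-4}$ at some common time $t\in[a,b]$ is at most $Cn^mR^{2-md}$. This is $O(n^{-6})$ for $d=2$ and $O(n^{-1})$ for $d=1$.

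Outside this event, and on $\Omega_n$, every frequency retained in $L_n^*(t)$ satisfies $|Z_k(t)|\ge n^{-4}$. By \eqref{eq:replace}, $\sup_{[a,b]}|L_n^*-S_n|\to0$ in probability. The finite dimensional distributions of $S_n$ were treated in Section \ref{sec:fdd}. It remains to prove \eqref{eq:tight} for $S_n$.

\vskip3pt
\noindent\textbf{Step 2. Tightness on a grid.} Apply Result \ref{res:mart}(i) to $W_n(t)-W_n(t')$, using \eqref{eq:holder}, \eqref{eq:A} and \eqref{eq:bracket}. Applying it also to $Q$, we get
\begin{align*}
\|W_n(t)-W_n(t')\|_p&\le C|t-t'|^{1/4}+Cn^{-1/400},\\
\|Q(t)-Q(t')\|_p&\le C|t-t'|^{1/2}+Cn^{1/p-1/2}.
\end{align*}
Hence \eqref{eq:rep} gives $\|S_n(t)-S_n(t')\|_p\le C|t-t'|^{1/4}+Cn^{-1/400}$ on $[a,b]$.

Let $t_i=a+i(b-a)n^{-27}$ for $0\le i\le n^{27}$. For distinct grid points $t,t'$ the last bound is at most $C|t-t'|^{1/10800}$. The piecewise linear interpolation of the values $S_n(t_i)$ then satisfies such a bound for all $t,t'\in[a,b]$. Since $p>10800$, Kolmogorov's criterion shows that these interpolations are tight in $C[a,b]$.

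\vskip3pt
\noindent\textbf{Step 3. Between grid points.} Let $\mathbf X=(X_j)_{j\in J}$. Let $\tau$ be the first time after $t_i$ at which $\mathbf X$ is farther than $n^{-6}$ from $\mathbf X(t_i)$. Let $\tau'$ be the first time after $\tau$ at which it is farther than $n^{-6}$ from $\mathbf X(\tau)$. Doob's inequality and the strong Markov property give
\[
\P(\tau'\le t_{i+1})\le(Cn\cdot n^{-27}\cdot n^{12})^2\le Cn^{-28}.
\]
Therefore, with probability $1-O(1/n)$, every $\mathbf X(t)$ with $t\in[a,b]$ lies within $2n^{-6}$ of the value of $\mathbf X$ at one of the two neighbouring grid points.

The function $\ell^\flat$ has Lipschitz constant $O(n^5)$. By \eqref{eq:orth}, the linear map $\mathbf X\mapsto(Z_k)_k$ has norm at most $1$. So $n^{-1/2}\sum_{k\in K}\ell^\flat(Z_k)$ is an $O(n^5)$-Lipschitz function of $\mathbf X$. On the event above, $S_n(t)$ is thus within $C/n$ of its value at a neighbouring grid point, for all $t\in[a,b]$. Together with Step 2, this proves \eqref{eq:tight} for $S_n$.
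\end{proof}

\section{Proof of Theorem \ref{thm:test}}\label{sec:test}

Put
\[
s_n=\inf_{a\le t\le b}\ \min_{k\in K}|Z_k(t)| .
\]
The next lemma estimates $s_n$ from both sides in terms of the same function $G$.

\begin{lemma}\label{lem:sn}
There is a constant $R_0$ such that, for all large $n$ and all admissible $R\ge R_0$,
\[
\P(s_n<R^{-1})\le\frac{Cn}{G(R)},\qquad\P(s_n<R^{-1/2})\ge\frac{cn}{n+G(R)} .
\]
\end{lemma}

\begin{proof}
The first inequality follows from Lemma \ref{lem:hit} with $m=1$ and a union bound. For the second we use the function $\chi_R$ on $\R^d$, and set
\[
T_k=\int_a^b\chi_R(Z_k(t))\dd t,\qquad T=\sum_{k\in K}T_k .
\]
Write $\Psi_k$ and $\Psi_{k,l}$ for the exponents of $Z_k$ and $(Z_k,Z_l)$. By \eqref{eq:decay}, \eqref{eq:local} and dominated convergence,
\[
\E\chi_R(Z_k(t))=\int\zeta(\xi/R)e^{-t\Psi_k(\xi)}\dd\xi\longrightarrow(2\pi/t)^{d/2}
\]
as $n,R\to\infty$ with $R$ admissible, uniformly in $k\in K$ and $t\in[a,b]$. Hence $c\le\E T_k\le C$ for large $n$ and $R$, and $\E T\ge cn$.

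Let $k\ne l$ and $a\le s\le t\le b$. Independence of the increments and \eqref{eq:decay} give
\begin{align*}
\E\bigl[\chi_R(Z_k(s))\chi_R(Z_l(t))\bigr]
&=\iint\zeta(\xi/R)\zeta(\eta/R)\,e^{-s\Psi_{k,l}(\xi,\eta)-(t-s)\Psi_l(\eta)}\dd\xi\dd\eta\\
&\le\iint_{|(\xi,\eta)|\le2R}e^{-a\Re\Psi_{k,l}(\xi,\eta)}\dd\xi\dd\eta\le C .
\end{align*}
So $\E T_kT_l\le C$. For the diagonal terms, the Markov property and Lemma \ref{lem:cap} give
\begin{align*}
\E T_k^2&\le2\,\E T_k\cdot\sup_z\int_0^b\E\chi_R(z+Z_k(u))\dd u\\
&\le C\int_{|\xi|\le R}\frac{\mathrm d\xi}{1+\Re\Psi_k(\xi)}\le CG(R).
\end{align*}
Thus $\E T^2\le C(n^2+nG(R))$. By the Paley--Zygmund inequality,
\[
\P(T\ge\E T/2)\ge\frac{cn}{n+G(R)}.
\]
Finally, $\hat\zeta$ is a Schwartz function, so $\chi_R(z)\le C/R$ for $|z|\ge R^{-1/2}$. On the event $\{s_n\ge R^{-1/2}\}$ we therefore have $T\le Cn/R$. This is less than $\E T/2$ when $R_0$ is large.
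\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Write $I(U)=\int_1^Uu^{d-1}h(u)^{-1}\dd u$. Since $H(\rho)\ge h(1)\rho^2$ for $\rho\le\sqrt n$, we have $G(\sqrt n)\le C\log n$. For $|\xi|\ge\sqrt n$, the quantity $1+H(|\xi|)$ is comparable to $nh(|\xi|/\sqrt n)$. Hence, for $R\ge\sqrt n$,
\begin{equation}\label{eq:GI}
c\,n^{d/2-1}I(R/\sqrt n)\le G(R)\le C\log n+C\,n^{d/2-1}I(R/\sqrt n).
\end{equation}
The difference $\sqrt n\,(L_n(t)-L_n^*(t))$ is the sum of $\log(|Z_k(t)|^2/d)$ over the $3-d$ frequencies with the smallest $|Z_k(t)|$. So, on $\Omega_n$,
\begin{align}
\sup_{[a,b]}|L_n-L_n^*|&\le Cn^{-1/2}\bigl(\log n+\log^+(1/s_n)\bigr),\label{eq:up}\\
\inf_{[a,b]}(L_n-L_n^*)&\le 2n^{-1/2}(\log s_n+\log n).\label{eq:down}
\end{align}

\vskip3pt
\noindent\textbf{Case I. Condition \eqref{eq:test} holds.} Fix $\varepsilon>0$ and let $R=e^{\varepsilon\sqrt n}$. By \eqref{eq:GI} and \eqref{eq:test},
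\[
\frac{G(R)}n\ge\frac{c\,I(R/\sqrt n)}{(\sqrt n)^{4-d}}\to\infty .
\]
Choose $R'\le R$ with $G(R')=\min(G(R),n^2)$. Then $R'$ is admissible and tends to infinity. By Lemma \ref{lem:sn},
\[
\P(s_n<e^{-\varepsilon\sqrt n})\le\P(s_n<1/R')\le Cn/G(R')\to0 .
\]
As $\varepsilon$ is arbitrary, \eqref{eq:up} shows that $\sup_{[a,b]}|L_n-L_n^*|\to0$ in probability. Theorem \ref{thm:trim} now gives $L_n\stackrel{\mathcal D}{\to}N$ on $[a,b]$.

\vskip3pt
\noindent\textbf{Case II. Condition \eqref{eq:test} fails.} There are $U_i\to\infty$ with $I(U_i)\le C(\log U_i)^{4-d}$. By Bertrand's postulate, choose primes $n=n_i$ with
\[
(\log U_i)^2\le n\le4(\log U_i)^2,
\]
and put $R=U_i$. Then $R\ge e^{\sqrt n/2}$, and \eqref{eq:GI} gives $G(R)\le Cn$. In particular $R$ is admissible for large $i$. Lemma \ref{lem:sn} yields $\P(s_n<e^{-\sqrt n/4})\ge c$. By \eqref{eq:down},
\begin{equation}\label{eq:spike}
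\liminf_{i\to\infty}\P\Bigl(\inf_{[a,b]}(L_{n_i}-L_{n_i}^*)\le-\tfrac13\Bigr)>0 .
\end{equation}

Suppose that $L_n$ satisfied \eqref{eq:tight}. By Theorem \ref{thm:trim}, so would $L_n-L_n^*$. This difference tends to zero in probability at each fixed time, because both processes differ from $S_n$ by a term which does. It would therefore tend to zero uniformly on $[a,b]$, in probability. This contradicts \eqref{eq:spike}.

\vskip3pt
It remains to show that \eqref{eq:test} and \eqref{eq:testRC} are equivalent when $d=2$. The function $w(u)=h(u)/u^2=\int\min(1,(ux)^{-2})\,\mu(\mathrm dx)$ is nonincreasing. Hence
\[
\frac{\log U}{2w(\sqrt U)}\le I(U)\le\frac{\log U}{w(U)},
\]
and \eqref{eq:test} holds if and only if $w(u)\log u\to0$ as $u\to\infty$. Since
\[
\mu(|x|\le1/u)\le w(u)\le\mu(|x|\le u^{-1/2})+1/u,
\]
this is the same as \eqref{eq:testRC}.
\end{proof}

For Corollary \ref{cor:BM} we use a classical estimate.

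\begin{result}[Spitzer \cite{Spi}]\label{res:spitzer}
For planar Brownian motion started at the origin and $0<a<b$,
\[
\lim_{r\downarrow0}\ \log(1/r)\ \P\Bigl(\min_{a\le t\le b}|B_t|\le r\Bigr)=\frac12\log\frac ba .
\]
\end{result}

\begin{proof}[Proof of Corollary \ref{cor:BM}]
By \eqref{eq:orth}, the $Z_k$ are now independent standard planar Brownian motions. By Theorem \ref{thm:trim}, $\sup_{[a,b]}|L_n^*|$ is bounded in probability. So the infimum in the corollary, divided by $n$, differs from
\[
\frac2n\,\log\ \min_{1\le k<n/2}\ \min_{a\le t\le b}|Z_k(t)|
\]
by a term which tends to zero in probability. By Result \ref{res:spitzer}, the probability that the displayed quantity exceeds $-x$ is
\[
\Bigl(1-\frac{\log(b/a)+o(1)}{nx}\Bigr)^{\lfloor(n-1)/2\rfloor}\longrightarrow(a/b)^{1/(2x)} .
\]
The limit is continuous in $x$, and the corollary follows.
\end{proof}

\end{document}
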